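\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sd}{{\bullet}}
\newcommand{\fr}{{\circ}}

\title{How Many Seeds Prevent the Fixing of\\ a Random Knockout Tournament?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When match outcomes are random and upsets are not too rare, the organizer of a knockout tournament can usually make any player win by choosing the bracket, and the standard seeding constraints are known not to change this.
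We consider arbitrary constraints on the positions of the seeds, announced before the outcomes are drawn, and ask how many seeds it takes to leave the organizer with no choice of winner.
In the Condorcet random model with $n$ players and upset probability $n^{-\alpha}$, the answer for $1/2<\alpha<1$ is $\Theta(n^{\log_2\varphi})=\Theta(n^{0.694\ldots})$, where $\varphi$ is the golden ratio.
With high probability, this many well-placed seeds make the strongest player win under every valid bracket, whereas with a small constant fraction of this number, every unseeded player can be made to win, whatever the constraints.
For $0.85\le\alpha<1$ and large $n$ the answer is exactly a Fibonacci number, and for $1/(d+1)<\alpha<1/d$ the golden ratio is replaced by the $(d+1)$-step Fibonacci constant.
We also find the order of the upset probability at which all players can win under seedings of the Grand Slam and World Snooker types, addressing a question of Manurangsi and Suksompong.
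\end{abstract}

\section{Introduction}
\label{sec:intro}

The champion of a knockout tournament is determined both by the players and by the bracket in which they are arranged.
An organizer who can predict the individual matches may therefore try to choose a bracket that suits a favorite.
Deciding whether such a bracket exists is the \emph{tournament fixing problem} \citep{VuAlSh09,Vassilevska10}, which is NP-complete \citep{AzizGaMa18}.
This hardness offers little protection on typical instances.
In the \emph{Condorcet random model}, the $n$ players are ranked and each pair independently produces an upset with probability $p$.
Following work of \citet{Vassilevska10} and \citet{StantonVa11}, it was shown by \citet{KimSuVa17} that all players are likely to have a winning bracket once $p$ exceeds a suitable multiple of $\log n/n$.
\citet{ManurangsiSu21} extended this to the \emph{generalized random model}, in which each outcome only needs to have probability at least $p$.

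The natural defense is to restrict the bracket, and the restriction used in practice is seeding.
\citet{ManurangsiSu22} studied tournament fixing under the \emph{standard rule}, which spreads the top two seeds over the two halves, the top four over the four quarters, and so on.
They proved that the threshold remains $\Theta(\log n/n)$ even if half of the players are seeded.
They also observed that Grand Slam tennis and the World Snooker Championship constrain their seeds more tightly, and asked how much manipulation is possible under those rules.

These results leave open whether the weakness lies in one particular rule or in the idea of seeding itself.
Suppose that a governing body, which knows the ranking but not the upsets, may constrain the positions of $s$ players in any way it likes.
The organizer then learns all the outcomes and completes the bracket.
Can the governing body remove the organizer's influence on the winner while leaving almost all players unconstrained?
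If so, how many seeds does it need, and where should they go?

\subsection{Our Results}

Let $\sigma(n,p)$ be the smallest number of seeds in a rule under which, with probability at least $1/2$ in the Condorcet random model, all valid brackets have the same winner.
For an integer $d\ge1$, let $\varphi_d\in(1,2)$ be the positive root of $z^{d+1}=z^d+\dots+z+1$, so that $\varphi_1$ is the golden ratio.
Our main result is that, for every fixed $d$ and $\alpha$,
\[
\sigma(n,n^{-\alpha})=\Theta\bigl(n^{\log_2\varphi_d}\bigr)\qquad\text{if }\ \frac1{d+1}<\alpha<\frac1d .
\]
Table~\ref{table:summary} lists this result together with an exact formula for rare upsets and the point at which linearly many seeds become necessary.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
\textbf{Upset probability} & \textbf{Number of seeds $\sigma(n,p)$}\\ \hline
$10^4\ln n/n\le p\le n^{-0.85}$ & the Fibonacci number $F_{\log_2 n+2}$ (Theorem~\ref{thm:exact})\\ \hline
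$p=n^{-\alpha}$, $1/2<\alpha<1$ & $\Theta(n^{0.694\ldots})$ (Corollary~\ref{cor:main})\\ \hline
$p=n^{-\alpha}$, $1/3<\alpha<1/2$ & $\Theta(n^{0.879\ldots})$ (Corollary~\ref{cor:main})\\ \hline
$p=n^{-\alpha}$, $1/(d+1)<\alpha<1/d$ & $\Theta(n^{\log_2\varphi_d})$ (Corollary~\ref{cor:main})\\ \hline
$p\le n^{-(1+\varepsilon)/\log_2\log_2 n}$ & $o(n)$ (Theorem~\ref{thm:linear})\\ \hline
$n^{-(1-\varepsilon)/\log_2\log_2 n}\le p\le 1/2$ & $\Theta(n)$ (Theorem~\ref{thm:linear})\\ \hline
\end{tabular}
\caption{Seeds needed to prevent fixing in the Condorcet random model, for fixed $\alpha,d,\varepsilon$ and large $n$.}
\label{table:summary}
\end{table}

In Section~\ref{sec:structural}, we introduce the \emph{resistance} of a partially filled bracket, the quantity behind both bounds.
In Section~\ref{sec:protect}, we prove the upper bound by placing the seeds so that, with high probability, the strongest player wins no matter where the unseeded players go.
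Our rule leaves a $2^{-o(n)}$ fraction of all brackets valid.
In this sense it is far less restrictive than the standard rule with $n/2$ seeds, which leaves a $2^{-\Omega(n)}$ fraction and still lets everyone win.

In Section~\ref{sec:fix}, we prove the lower bound in a strong form.
If $np^d\ge10^4\ln n$, then under any rule with at most $2^{-11}n^{\log_2\varphi_d}$ seeds, with high probability \emph{every} unseeded player has a valid winning bracket.
This holds in the generalized random model, and the brackets can be found efficiently.
Thus a constant factor in the number of seeds separates a single possible winner from $n-o(n)$ possible winners.
Section~\ref{sec:number} combines the two bounds.

Finally, in Section~\ref{sec:conventional}, we return to rules that keep the seeds apart.
If no two seeds can meet in the first two rounds, as in Grand Slam tennis, then the threshold for all players to be able to win in the generalized random model is $\Theta(\log n/n)$, whatever else is required of the seeds.
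If every first-round match has a prescribed seed, as in snooker, the threshold rises to $\Theta(\sqrt{\log n/n})$.
This answers the question of \citet{ManurangsiSu22} in their random model.
It also shows that, in the range of our main result, a protective rule has to let some seeds meet early.

A different way to protect the strongest player was proposed by \citet{EfremenkoMoZe25}, who enter each player at many leaves of a larger tree in order to tolerate manipulated matches.
Fibonacci numbers occur in their work too, in a coding argument that bounds the height of the tree.
In our setting each player is entered once and the object of manipulation is the bracket.

\section{Preliminaries}
\label{sec:prelim}

The players are $1,\dots,n$, where $n=2^r$.
We write $\log$ for the binary logarithm, assume that $n$ is sufficiently large in all probabilistic statements, and use the abbreviations
\[
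C=10^4,\qquad M=\lfloor n/100\rfloor .
\]
The outcomes form a tournament graph $T$, and $x\succ y$ means that $x$ beats $y$.
A \emph{bracket} assigns the players bijectively to the leaves, or \emph{positions}, of a complete binary tree of height $r$.
A \emph{section} of height $h$ consists of the $2^h$ positions below a vertex of height $h$.
If $h\ge1$, it splits into two \emph{halves}, whose winners play each other to determine its winner.

\begin{definition}
A \emph{placement} of a set $S$ of players, called \emph{seeds}, assigns them to distinct positions, and a \emph{completion} is a bracket that extends the placement.
A \emph{seeding rule} consists of a set $S$ and a nonempty family of permitted placements of $S$.
It is \emph{rigid} if only one placement is permitted.
A bracket is \emph{valid} if it completes a permitted placement, and a \emph{knockout winner} is a player who wins some valid bracket.
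\end{definition}

We write $s=|S|$.
The definition covers every constraint that treats the unseeded players as interchangeable, including the standard, Grand Slam, and snooker rules.

In the \emph{generalized random model} with parameter $p\le1/2$, the event $i\succ j$ has probability $p_{ij}=1-p_{ji}\in[p,1-p]$, independently over all pairs.
The \emph{Condorcet random model} is the case where $p_{ij}=p$ for all $i>j$, so smaller numbers denote stronger players.
A seeding rule may depend on the probabilities $p_{ij}$, but not on $T$.
An event holds \emph{with high probability} if its probability is $1-o(1)$.
Our algorithms are randomized, and receive $T$, the probabilities, and a permitted placement as input.

For $d\ge1$, define $L=L_d$ by $L(-1)=1$, $L(h)=0$ for $h\le-2$, and
\[
L(h)=L(h-1)+L(h-2)+\dots+L(h-d-1)\qquad\text{for }h\ge0 .
\]
Thus $L_1(h)=F_{h+2}$ for $h\ge -1$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.
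Note that $\varphi_d^{\,r}=n^{\log\varphi_d}$.

\begin{lemma}
\label{lem:L}
For all $h\ge0$, the following hold.
\begin{enumerate}[(a)]
\item $L(h)\le2L(h-1)$ and $L(h)\le 2^h$, with $L(h)=2^h$ if $h\le d$.
\item $\varphi_d^{\,h}\le L(h)\le\varphi_d^{\,h+1}$.
\item $L(h)\ge(1-h2^{-d-1})\,2^h$ and $\varphi_d^{\,h}\le2^h\exp(-h2^{-d-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $L(0)=1$ and $L(h)=2L(h-1)-L(h-d-2)$ for $h\ge1$, which gives (a).
Part (b) follows by induction, starting from $0\le h\le d$ for the lower bound and from negative $h$ for the upper bound.
Since $L(h-d-2)\le2^{h-d-1}$, the ratio $L(h)/2^h$ drops by at most $2^{-d-1}$ in each step.
Finally, $\varphi_d=2-\varphi_d^{-d-1}\le2(1-2^{-d-2})$.
\end{proof}

\section{Structural Results}
\label{sec:structural}

Fix $d\ge1$ and a placement of $s$ seeds.
The results of this section are deterministic, but they are motivated by the case where $np^d$ is large and $np^{d+1}$ is small.
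In that case the organizer can find many players who beat $d$ given strong opponents, and usually none who beats $d+1$ of them.
The following definition counts the predetermined opponents that stand between an unseeded player and victory in a section.

\subsection{Resistance}

\begin{definition}
The \emph{resistance} $\rho(X)\in\{0,\dots,d+1\}$ of a section $X$ is defined recursively.
A single position has resistance $d+1$ if it holds a seed, and $0$ otherwise.
If the halves of $X$ have resistances $k_1\le k_2$, then
\[
\rho(X)=\begin{cases}k_1&\text{if }k_2\le d,\\ \min\{k_1+1,\,d+1\}&\text{if }k_2=d+1.\end{cases}
\]
A \emph{wall} is an inclusion-maximal section of resistance $d+1$.
A section or position is \emph{open} if it is not contained in a wall.
\end{definition}

The walls are pairwise disjoint, and every seed lies in one of them.

\begin{lemma}
\label{lem:count}
A section of height $h$ and resistance at least $k$ contains at least $m_k(h):=\sum_{i=1}^kL(h-i)$ seeds.
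In particular, a wall of height $h$ contains at least $L(h)$ seeds.
\end{lemma}

\begin{proof}
We may assume that the resistance equals $k\ge1$, and we use induction on $h$.
For $h=0$ we have $m_k(0)=1$, as required.
Let $h\ge1$.
If one half has resistance $d+1$, then the other has resistance at least $k-1$, so there are at least $L(h-1)+m_{k-1}(h-1)=m_k(h)$ seeds.
Otherwise both halves have resistance at least $k$, and there are at least $2m_k(h-1)$ seeds.
If $k\le h$, then $2m_k(h-1)\ge m_k(h)$ by applying Lemma~\ref{lem:L}(a) to each term.
If $k>h$, then $2m_k(h-1)=2^h=m_k(h)$.
\end{proof}

\begin{lemma}
\label{lem:few}
The following hold for every placement of $s$ seeds.
\begin{enumerate}[(a)]
\item The walls cover at most $sn/L(r)$ positions.
\item If $d=1$, $r\ge2$, and $s<L(r)$, then the walls cover at most $3n/4$ positions.
\item If $s<L(r)/4$, then there is a position $a$ such that all sections containing $a$, and all halves of these sections, have resistance $0$.
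\end{enumerate}
\end{lemma}

\begin{proof}
The ratio $2^h/L(h)$ is nondecreasing in $h\ge0$.
By Lemma~\ref{lem:count}, a wall of height at most $h$ therefore has at most $2^h/L(h)$ positions per seed.
Taking $h=r$ proves (a).

In (b), there is no wall of height $r$.
If one half of the bracket is a wall, then the other half has fewer than $L(r-2)$ seeds, so its walls have height at most $r-2$ and cover at most $n/4$ positions.
If neither half is a wall, then the walls cover at most $2^{r-2}s/L(r-2)\le3n/4$ positions, because $L(r)=L(r-1)+L(r-2)\le3L(r-2)$.

For (c), start from the whole bracket and repeatedly pass to a half with at most half of the current seeds, ending at a position $a$.
For $0\le h<r$, the section of height $h+1$ containing $a$ has at most
\[
2^{h+1-r}s<2^{h-1-r}L(r)\le L(h-1)=m_1(h)
\]
seeds.
By Lemma~\ref{lem:count}, both of its halves have resistance $0$, and hence so does the section itself.
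\end{proof}

\subsection{Plans}

Winning brackets are commonly described by the tree in which each player is the parent of those whom it eliminates \citep[see, e.g.,][]{Vassilevska10}.
We use a version of this tree in which the organizer makes no attempt to control what happens inside the walls.

Suppose that the whole bracket is open.
Every open section of positive height has an open half, and its other half is either open or a wall.
A \emph{plan} selects one open half of each such section, namely the half that is meant to supply the winner.
The plan is \emph{greedy} if it always selects a half of minimum resistance.
Following the selections from an open section leads to an open position, the \emph{leader} of the section.

For an open position $u$, let $X(u)$ be the largest section led by $u$, and consider the unselected halves of all sections led by $u$.
Those that are walls are the \emph{walls of $u$}.
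The leaders of the others are the \emph{children} of $u$, ordered from eldest to youngest by decreasing height of these halves.
This defines a rooted tree whose \emph{nodes} are the open positions and whose root leads the whole bracket.
We record three properties.
\begin{enumerate}[label=(P\arabic*)]
\item Every wall belongs to exactly one node.
\item In a greedy plan, each node $u$ has exactly $\rho(X(u))\le d$ walls.
Indeed, on the way up from $u$ to $X(u)$, the resistance increases by one precisely when the unselected half is a wall.
\item Let $\Lambda(u)$ consist of the non-root nodes on the path from the root to $u$, together with their elder siblings.
Then $|\Lambda(u)|\le r$, since the sections $X(u')$ with $u'\in\Lambda(u)$ have distinct heights less than $r$.
In particular, a node has at most $r$ children.
\end{enumerate}

Now fill the unseeded positions inside the walls with arbitrary unseeded players.
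The remaining unseeded players form the \emph{pool} $P$, which has as many players as there are nodes.
The winners of the walls of $u$ are the \emph{guards} of $u$, and we denote the set of them by $W(u)$.
The sets $W(u)$ are disjoint from each other and from $P$.

A \emph{solution} is a bijection between $P$ and the nodes such that, for every non-root node $u$, the player at $u$ beats all guards of $u$ and loses to the player at the parent of $u$.
If, in addition, the player at the root beats the guards of the root, then by induction on the height every open section is won by the player at its leader.
In that case the player at the root wins the tournament.

\section{Protecting a Tournament With Few Seeds}
\label{sec:protect}

In this section, we prove the upper bound.

\begin{theorem}
\label{thm:protect}
Fix $d\ge1$ and $\varepsilon>0$, and consider the Condorcet random model with $np^{d+1}\le n^{-\varepsilon}$.
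There is a rigid seeding rule with $O(n^{\log\varphi_d})$ seeds under which, with high probability, player~$1$ is the only knockout winner.
\end{theorem}

We first describe the idea for $d=1$.
Suppose that one half of a section is certain to be won by a seed $y$, and that one of the other two quarters is certain to be won by a weaker seed $y'$.
Then the last quarter needs no seeds at all: its winner would have to beat both $y'$ and $y$, and most likely nobody does.
This gives the Fibonacci recurrence; see Figure~\ref{fig:ladder}.
The difficulty is that the recursion uses polynomially many such pairs, so some of them may well have a common conqueror, and one failure can spread upward.
We stop it by inserting redundant layers, in the spirit of the restoring stages of \citet{vonNeumann56}.
A constant number of layers is enough, so they cost only a constant factor.

\begin{figure}[ht]
\[
\underbrace{\sd\sd\;\sd\fr\;\;\sd\sd\;\fr\fr\quad\sd\sd\;\sd\fr\;\;\fr\fr\;\fr\fr}_{B_4}
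\qquad
\underbrace{\sd\sd\;\sd\fr\;\;\sd\sd\;\fr\fr}_{B_3}
\quad
\underbrace{\fr\fr\;\fr\fr\;\;\fr\fr\;\fr\fr}_{\text{no seeds}}
\]
\caption{The block $B_5$ for $d=1$, without redundant layers. The $13$ filled circles are seeds.}
\label{fig:ladder}
\end{figure}

\subsection{The Construction}

Let $d\ge1$ and $t\ge d+1$ be integers, and put
\[
D=2^{d+1},\qquad K=D^{\lfloor r/t\rfloor},\qquad\eta=DK^2p+n(Kp)^{d+1}.
\]
For $0\le h\le r$, we define a \emph{block} $B_h$.
This is a section of height $h$ with a set of seeded positions, some of which are \emph{marked}.
Write $h=jt+i$ with $0\le i<t$.
\begin{itemize}
\item If $j=0$ and $i\le d$, then $B_h$ is \emph{full}.
All its positions are seeded, one of them is marked, and it has no parts.
\item If $i\ge d+1$, then $B_h$ is a \emph{ladder}.
Its \emph{parts} $X_1,\dots,X_{d+1}$ are copies of $B_{h-1},\dots,B_{h-d-1}$, laid out from left to right and followed by a section of height $h-d-1$ without seeds.
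Its marked positions are those of $X_1$.
\item If $j\ge1$ and $i\le d$, then $B_h$ is a \emph{checkpoint}.
Its parts are $D$ copies of $B_{h-d-1}$, side by side.
Its marked positions are those of all its parts.
\end{itemize}
The parts of a ladder have the same value of $j$ as the ladder, while for the parts of a checkpoint the value is $j-1$.
By induction, $B_h$ has at most $D^j\le K$ marked positions and at most $D^jL(h)\le KL(h)$ seeded positions.
If $t>r$, then it has exactly one marked position and exactly $L(h)$ seeded positions.

Suppose that some disjoint blocks have been laid out in the bracket.
We also count their parts, the parts of those parts, and so on, as blocks of the layout.
The \emph{level} of a seeded position is the largest height of a block in which it is marked, or $-1$ if there is no such block.
We assign the strongest players to the seeded positions, with stronger players going to higher levels.
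A position that is unmarked in a block is unmarked in all larger blocks.
Hence \emph{the marked seeds of any block are stronger than its unmarked seeds and than all unseeded players}.

Call a block \emph{faulty} in the following cases.
\begin{itemize}
\item It is full, and its marked seed loses to another of its seeds.
\item It is a ladder, and either a marked seed of $X_1$ loses to a marked seed of another part, or some unseeded player beats a marked seed of each of the $d+1$ parts.
\item It is a checkpoint, and some unseeded player or some unmarked seed of the block beats $d+1$ of its marked seeds.
\end{itemize}
All outcomes listed here are upsets.
By the union bound, the three events have probability at most $2^dp$, at most $dK^2p+n(Kp)^{d+1}$, and at most $n(Kp)^{d+1}$, respectively.
Thus each block is faulty with probability at most $\eta$.

A block is \emph{sound} if it is not faulty and all its parts are sound, except that a checkpoint is allowed one unsound part.
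Soundness depends only on the matches among the seeds of the block and the matches between these seeds and unseeded players.
Disjoint blocks are therefore sound independently of one another.

\begin{lemma}
\label{lem:sound}
In every completion, a sound block is won by one of its marked seeds.
\end{lemma}

\begin{proof}
We use induction on the height; the claim is clear for full blocks.
In a ladder, the half $X_1$ is won by a marked seed $y$.
The other half is won either by a marked seed of one of $X_2,\dots,X_{d+1}$, or by an unseeded player who has beaten a marked seed of each of these parts.
As the ladder is not faulty, this player loses to $y$.

Suppose that a sound checkpoint is won by a player who is not one of its marked seeds.
This player won its own part, which must be the only unsound one.
Its last $d+1$ opponents were winners of other parts, and hence marked seeds.
This makes the checkpoint faulty, a contradiction.
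\end{proof}

\subsection{Proof of Theorem~\ref{thm:protect}}

We prove a bound in which $d$ and $t$ may depend on $n$.

\begin{proposition}
\label{prop:protect}
If $9D^24^t\eta\le1$, then there is a rigid rule with at most $4K\varphi_d^{\,r}$ seeds under which, in the Condorcet random model, player~$1$ is the only knockout winner with probability at least $1-r2^{-t}$.
\end{proposition}

\begin{proof}
Put player~$1$ in the first position.
The other positions split into sections of heights $0,1,\dots,r-1$.
Lay out $B_0,\dots,B_{r-1}$ in them and assign the players $2,3,\dots$ as described above.
Since $\varphi_d\ge\varphi_1>3/2$, the number of seeds is at most $1+K\sum_{h<r}\varphi_d^{\,h+1}\le4K\varphi_d^{\,r}$.

Let $f_h$ be the largest probability with which a block of height $h$ is unsound.
We claim that $f_h+\eta\le3\cdot2^i\eta$ for $h=jt+i$ with $0\le i<t$.
For a full block, $f_h\le\eta$.
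For a ladder, the union bound and induction give
\[
f_h+\eta\le2\eta+\sum_{k=1}^{d+1}f_{h-k}\le\sum_{k=1}^{d+1}(f_{h-k}+\eta)\le3\eta\sum_{k=1}^{d+1}2^{i-k}\le3\cdot2^i\eta .
\]
An unsound checkpoint is faulty or has two unsound parts, so by independence,
\[
f_h\le\eta+D^2(3\cdot2^t\eta)^2\le2\eta .
\]
This proves the claim.

If $B_0,\dots,B_{r-1}$ are sound and player~$1$ beats all their marked seeds, then player~$1$ wins every completion by Lemma~\ref{lem:sound}.
This fails with probability at most $r(3\cdot2^t\eta+Kp)\le4r2^t\eta\le r2^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:protect}]
We may assume that $\varepsilon\le1/(d+1)$, so that $p\le n^{-\varepsilon}$.
Take $t=\lfloor\varepsilon r/4\rfloor$.
Then $D$ and $K$ are bounded, $\eta=O(n^{-\varepsilon})$, and $4^t\le n^{\varepsilon/2}$.
Hence Proposition~\ref{prop:protect} applies, and $r2^{-t}=o(1)$.
\end{proof}

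The proof never uses a match between two unseeded players.
The rule thus remains safe even if the organizer can also dictate the results of all those matches.

\section{Fixing a Tournament With Fewer Seeds}
\label{sec:fix}

We now show that no rule can improve on Theorem~\ref{thm:protect} by more than a constant factor when $np^d\ge C\ln n$.

\begin{theorem}
\label{thm:fix}
Let $d\ge1$ be an integer, possibly depending on $n$, and consider the generalized random model with $np^d\ge C\ln n$.
Under any seeding rule with $s\le2^{-11}L_d(r)$ seeds, with high probability all unseeded players are knockout winners, and valid winning brackets for them can be found in polynomial time.
\end{theorem}

Here is an outline.
We take a greedy plan and fill its tree from the root downward.
A player put at a node must lose to its parent and beat up to $d$ guards.
We can afford $d$ unlikely outcomes but not $d+1$, so the match against the parent has to be a likely one.
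Choosing likely losers for $r$ generations could lead us to players who are favored against almost nobody.
To prevent this, we move slowly along a \emph{local median order} of the pool, a tool used by \citet{HavetTh00} to embed trees in tournaments.
Once all guards are dealt with, the rest of the tree is filled greedily, except for a set of leaves that is filled by a perfect matching.
This last step is a standard one for spanning trees in random graphs \citep[see, e.g.,][]{Krivelevich10}.

\subsection{Preliminaries}
\label{sec:tools}

We need two probabilistic facts.
The first is stated by \citet[Proposition~4.2]{ManurangsiSu22} for equal edge probabilities, and extends to the form below by monotonicity.

\begin{lemma}[\citealp{ManurangsiSu22}]
\label{lem:matching}
Consider a bipartite graph with $m$ vertices on each side whose edges appear independently, each with probability at least $1-\delta$.
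If $\delta^{m/8}\le1/m$, then the probability that it has no perfect matching is at most $\delta^{m/4}$.
\end{lemma}

\begin{lemma}
\label{lem:trials}
Consider an adaptive sequence of trials, each of which succeeds with probability at least $q=C\ln n/(4n)$ conditioned on the past.
The probability that at least $M$ trials are made and at most $r$ of the first $M$ succeed is at most $n^{-11}$.
\end{lemma}

\begin{proof}
Pad the sequence with successes if it stops early, and let $Z$ count the successes among the first $M$ trials.
Then $\Pr[Z\le r]\le2^r\,\mathbb{E}[2^{-Z}]\le n(1-q/2)^M\le ne^{-qM/2}=n^{-11.5+o(1)}$.
\end{proof}

For the rest of this subsection, fix a placement, a plan, a filling of the walls, and a player $x\in P$, who is put at the root.
Suppose also that at least $n/16$ leaves of the tree, with pairwise distinct parents, have been designated as \emph{spare}.
These choices may depend on the matches between $x$ and the seeds, but not on any other outcome.
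We reveal the matches inside each wall, which determines the guards.

Further outcomes are revealed through tests.
Attach an independent fair coin to every pair of players.
Let $u$ be an empty node whose parent holds the player $v$, and let $c\in P$ be an unused player whom $v$ has not tested before.
Then $v$ \emph{tests $c$ for $u$} as follows.
\begin{itemize}
\item Reveal the matches between $c$ and $W(u)$. If $c$ loses any of them, the test fails.
\item Otherwise, ask the single yes-or-no question ``is it true that $v\succ c$ and that the coin of $\{v,c\}$ shows heads?''
If the answer is yes, the test succeeds and $c$ is put at $u$. If it is no, the test fails.
\end{itemize}
We always work on one node until it is filled.
No pair of players is examined twice, because the guard sets are disjoint, only unused players are tested, and $v$ tests $c$ at most once.
Conditioned on the past, a test therefore succeeds with probability at least
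\begin{equation}
\label{eq:test}
p^{|W(u)|}\cdot p_{vc}/2 .
\end{equation}
Every answer concerns a single pair, so different pairs remain independent given the past.
The purpose of the coin is that, even after a failed test, the event $v\succ c$ has conditional probability at least $p/2$.

\begin{lemma}
\label{lem:finish}
Suppose that tests have filled a subtree that contains the root and no spare leaf, and that every player has made fewer than $M$ tests.
Suppose also that $np^{1+|W(u)|}\ge C\ln n$ for every empty node $u$.
Then, with conditional probability $1-O(n^{-10})$, the assignment can be extended to a solution in polynomial time.
\end{lemma}

\begin{proof}
Fill the empty nodes other than the spare leaves from the top down, using arbitrary tests.
By \eqref{eq:test}, each test succeeds with probability at least $C\ln n/(2n)$, and by (P3) a player makes at most $r$ successful tests.
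By Lemma~\ref{lem:trials}, with probability at least $1-n^{-10}$ no player makes $M$ further tests.
At least $n/16>2M$ players are unused throughout, so in this event there is always a player to test and all these nodes get filled.

There remain $m\ge n/16$ spare leaves and $m$ unused players.
Join a leaf $u$ to a player $c$ if $c$ beats all guards of $u$ and loses to the player $v$ at the parent of $u$.
The matches between $c$ and $W(u)$ are unexamined, and any test of $c$ by $v$ has failed.
The edge is thus present with conditional probability at least $p^{1+|W(u)|}/2\ge C\ln n/(2n)$.
Since spare leaves have distinct parents and disjoint guard sets, different edges depend on disjoint sets of pairs and are independent.
For $\delta=1-C\ln n/(2n)$ we have $\delta^{m/8}\le n^{-C/256}\le n^{-39}$.
By Lemma~\ref{lem:matching}, there is a perfect matching with probability at least $1-n^{-78}$, and it completes the solution.
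\end{proof}

Finally, fix a tournament $T_0$ on the players that has an arc $i\to j$ only if $p_{ij}\ge1/2$.
A \emph{local median order} of $P$ is an ordering $v_1,\dots,v_N$ such that, for all $i<j$, at least half of $v_{i+1},\dots,v_j$ are out-neighbors of $v_i$ in $T_0$.
One can be computed in polynomial time without looking at $T$: if the condition fails for $i$ and $j$, then moving $v_i$ to just after $v_j$ increases the number of forward arcs.

\subsection{Main Algorithm: Proof of Theorem~\ref{thm:fix}}

We state the main step in a form that will be used again in Section~\ref{sec:number}.

\begin{lemma}
\label{lem:embed}
Consider the generalized random model with $np^d\ge C\ln n$.
Fix, independently of $T$, a placement of $s\le2^{-11}n$ seeds whose walls cover at most $3n/4$ positions, a greedy plan, a filling of the walls, a local median order $v_1,\dots,v_N$ of the pool, and a player $x\in P$.
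Assume that
\begin{enumerate}[(i)]
\item no child of the root has a wall, or
\item $x\in\{v_1,\dots,v_M\}$.
\end{enumerate}
Then, with probability $1-O(n^{-10})$, a solution with $x$ at the root exists and can be found in polynomial time.
\end{lemma}

\begin{proof}
There are $N\ge n/4$ open positions.
At most $s$ of them face a seed in the first round, and the others face open positions.
Hence at least $(n/4-s)/2\ge n/16$ sections of height $1$ have two open positions.
We designate the unselected position in each of them as a spare leaf.

Let the \emph{core} consist of the root and all nodes $u$ for which $X(u)$ contains a seed.
The core is a subtree that contains every node with a guard and no spare leaf.
The number of sections containing a seed is at most $11s+\sum_{h\ge11}n/2^h\le13\cdot2^{-11}n$, so the core has at most $M$ nodes.

The player $v_i$ has \emph{index} $i$, and its \emph{list} consists of its out-neighbors $v_j$ in $T_0$ with $j>i$, in increasing order of $j$.
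If (i) holds, we make an exception for $x$: its list is the entire sequence $v_1,\dots,v_N$, and we regard it as starting from index $0$.
We process the core from the top down as follows.
\begin{itemize}
\item The player at the current node goes through its list once, skipping all used players.
\item It tests each unused player for the eldest child of the node that is in the core and still empty, and stops when there is no such child.
\item If the list runs out before then, the algorithm fails.
\end{itemize}

By \eqref{eq:test} and (P2), each test succeeds with probability at least $p^d/4$; the exceptional tests by $x$ involve no guards and succeed with probability at least $p/2\ge p^d/4$.
For a fixed node $u$, at most $r$ tests for nodes in $\Lambda(u)$ succeed, by (P3).
Lemma~\ref{lem:trials} and the union bound show that, with probability at least $1-n^{-10}$,
\begin{equation}
\label{eq:budget}
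\text{for every node $u$, fewer than $M$ tests in total are made for nodes in $\Lambda(u)$.}
\end{equation}

Assume \eqref{eq:budget}, and suppose that a list runs out while we work on a node $u$.
Let $i_0<i_1<\dots<i_k$ be the indices of the players on the path from the root to the parent of $u$, and put $i_{k+1}=N$.
Here $i_0=0$ if (i) holds, and $i_0\le M$ otherwise.
For each $0\le\ell\le k$, at least half of the players $v_j$ with $i_\ell<j\le i_{\ell+1}$ are on the list of the $\ell$th player of the path.
Each of them was either skipped by that player or tested for a node in $\Lambda(u)$.
These intervals are disjoint and at most $M$ players have been used, so the intervals account for at most $M$ skips in total.
Together with \eqref{eq:budget}, this gives $(N-i_0)/2\le2M$.
Hence $N\le5M<n/4$, a contradiction.

The core is therefore filled.
Applying \eqref{eq:budget} to the youngest core child of each node shows that every player has made fewer than $M$ tests.
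The empty nodes have no guards and $np\ge C\ln n$, so Lemma~\ref{lem:finish} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
Fix any permitted placement.
We have $s\le2^{-11}n$, and by Lemma~\ref{lem:few}(a) the walls cover at most $2^{-11}n$ positions.
Let $a$ be the position from Lemma~\ref{lem:few}(c), and take a greedy plan that breaks ties in favor of the half containing $a$.
Its root is $a$, and by (P2) neither the root nor its children have walls.

Given an unseeded player $x$, fill the walls without using $x$ and apply Lemma~\ref{lem:embed} with condition (i).
With probability $1-O(n^{-10})$ we obtain a solution, and hence a valid bracket won by $x$.
A union bound over $x$ completes the proof.
\end{proof}

\section{The Number of Seeds}
\label{sec:number}

Theorems~\ref{thm:protect} and~\ref{thm:fix}, together with Lemma~\ref{lem:L}(b), give our main result.

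\begin{corollary}
\label{cor:main}
Fix $d\ge1$ and $\varepsilon>0$.
If $np^d\ge C\ln n$ and $np^{d+1}\le n^{-\varepsilon}$, then $\sigma(n,p)=\Theta(n^{\log\varphi_d})$.
\end{corollary}

When upsets are rare enough for checkpoints to be unnecessary, we can be exact.
The smallest achievable number of knockout winners then drops twice, from order $n$ to order $np$ and from order $np$ to one, and each drop is caused by a single additional seed.

\begin{theorem}
\label{thm:exact}
Consider the Condorcet random model with $C\ln n/n\le p\le n^{-0.85}$.
\begin{enumerate}[(a)]
\item Any rule with fewer than $F_{r+1}$ seeds has at least $\lfloor n/100\rfloor$ knockout winners with high probability.
\item Any rule with fewer than $F_{r+2}$ seeds has at least $np/200$ knockout winners with high probability.
\item Some rule with $F_{r+1}$ seeds has at most $2np$ knockout winners with high probability.
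\item Some rule with $F_{r+2}$ seeds has player~$1$ as its only knockout winner with high probability.
\end{enumerate}
In particular, $\sigma(n,p)=F_{r+2}$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Let $d=1$.
For (a) and (b), fix a permitted placement with $s<F_{r+2}=L(r)=o(n)$ seeds.
By Lemma~\ref{lem:count}, the whole bracket has resistance at most $1$, and resistance $0$ if $s<F_{r+1}=m_1(r)$.
By Lemma~\ref{lem:few}(b), the walls cover at most $3n/4$ positions.
Fix a greedy plan, a filling of the walls, and a local median order.
By Lemma~\ref{lem:embed} with condition (ii), with high probability each of $v_1,\dots,v_M$ is at the root of some solution.
If the resistance is $0$, then the root has no guard and all these players are knockout winners.
If it is $1$, then the root has one guard, and those who beat this guard are knockout winners.
Each does so independently with probability at least $p$, so by the Chernoff bound there are at least $np/200$ of them with high probability.

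For (c) and (d), use the construction of Section~\ref{sec:protect} with $t=r+1$, so that $K=1$ and $\eta=4p+np^2=O(n^{-0.7})$.
For (d), lay out the single block $B_r$.
It has $L(r)$ seeds, and its marked seed is player~$1$.
The layout contains at most $2L(r)=O(n^{0.695})$ blocks, so with high probability none is faulty, and Lemma~\ref{lem:sound} applies.
For (c), lay out $B_{r-1}$ in one half of the bracket.
With high probability, player~$1$ wins this half in every completion and loses to at most $2np-1$ players.
Every other knockout winner is one of those players.
\end{proof}

At the other end of the range, we locate the point at which sublinearly many seeds stop being enough.

\begin{theorem}
\label{thm:linear}
Fix $\varepsilon\in(0,1)$.
If $p\le n^{-(1+\varepsilon)/\log\log n}$, then $\sigma(n,p)=o(n)$.
If $n^{-(1-\varepsilon)/\log\log n}\le p\le1/2$, then $\sigma(n,p)\ge2^{-12}n$ for all sufficiently large $n$.
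\end{theorem}

\begin{proof}
Write $\ell=\log r$.
For the first statement, take $d+1=\lceil\ell/(1+\varepsilon/2)\rceil$ and $t=\lfloor r/(4\ell)\rfloor$.
Then $D\le2r^{1/(1+\varepsilon/2)}$, $K=2^{O(\ell^2)}$, $p\le2^{-r/\ell}$, and $np^{d+1}\le n^{-\Omega(1)}$.
It follows that $\eta\le2^{O(\ell^3)-r/\ell}$, while $4^t\le2^{r/(2\ell)}$.
Hence Proposition~\ref{prop:protect} applies, with $r2^{-t}=o(1)$.
By Lemma~\ref{lem:L}(c), it uses at most $4Kn\exp(-r/(2D))$ seeds.
This is $o(n)$, because $r/D\ge r^{\Omega(1)}$.

For the second statement, take $d=\lceil\ell\rceil$.
Then $np^d\ge n^{\varepsilon/2}$, and $L_d(r)\ge n/2$ by Lemma~\ref{lem:L}(c).
The claim follows from Theorem~\ref{thm:fix}.
\end{proof}

\section{Grand Slam and Snooker Seedings}
\label{sec:conventional}

We close with the two formats singled out by \citet{ManurangsiSu22}.
In a Grand Slam draw, a quarter of the players are seeded and no two seeds can meet before the third round.
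In the snooker draw, half of the players are seeded and each seed has its own prescribed first-round match.
The next theorem covers tournaments of any large size with these features, regardless of further constraints on the seeds.

\begin{theorem}
\label{thm:conventional}
Consider the generalized random model and a seeding rule.
Suppose that
\begin{enumerate}[(a)]
\item $np\ge C\ln n$ and some permitted placement has at most one seed in each section of height $2$, or
\item $np^2\ge C\ln n$ and some permitted placement has at most one seed in each section of height $1$.
\end{enumerate}
Then with high probability all players, seeded or not, are knockout winners.
Given such a placement, their winning brackets can be found in polynomial time.
\end{theorem}

\begin{proof}
By adding arbitrary seeds to the placement, we may assume that every section of height $2$ in case (a), or of height $1$ in case (b), has exactly one seed.
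It suffices to show that we succeed for each fixed player $x$ with probability $1-O(n^{-10})$.

If $x$ is a seed, let $a$ be its position and remove $x$ from the placement; it will be put back at $a$.
Otherwise, reveal the matches between $x$ and the seeds.
With probability at least $1-(1-p)^{n/4}\ge1-n^{-10}$, it beats some seed $y$, and we let $a$ be the position facing $y$ in the first round.

Compute resistances with $d=1$.
Every section of positive height has resistance at most $1$, so the walls are the individual seeds.
Take a plan that selects the half containing $a$ whenever there is one, and a half of minimum resistance otherwise.
The root is $a$, and $x$ beats its guard if it has one.
It remains to find a solution with $x$ at the root.
Call the $n/4-1$ sections of height $2$ that do not contain $a$ \emph{groups}.

\paragraph{Case (a).}
The leader $u$ of a group has no guard, and it has two children inside the group.
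One is its first-round opponent, which we designate as a spare leaf.
The other is a leaf $u'$ guarded by the seed of the group.
The parent of $u$ is the root or the leader of another group, and every non-root node with a guard is of the form $u'$.

We fill the leaders of the groups from the top down, each followed immediately by its child $u'$.
For $u$, we test only players who currently have at least $n/20$ unused out-neighbors in $T_0$.
At least $n/4-1$ players are unused, and at most $n/10+1$ of them violate this condition, since any $k$ players include one with at least $(k-1)/2$ out-neighbors among them.
For $u'$, we test only unused out-neighbors in $T_0$ of the player at $u$.
Thus each node has at least $n/20>M$ eligible players, and by \eqref{eq:test} each test succeeds with probability at least $p/4$.
By (P3) and Lemma~\ref{lem:trials}, with probability at least $1-n^{-10}$ no player makes $M$ tests, in which case all these nodes get filled.
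The remaining nodes have no guards, and Lemma~\ref{lem:finish} applies.

\paragraph{Case (b).}
Every node has at most one guard.
Each group has two open positions, and the one that is not the leader is a leaf whose parent is the leader.
We designate these leaves as spare and apply Lemma~\ref{lem:finish} with only the root filled.
\end{proof}

The bound in case (a) is tight up to a constant factor even without seeds, since for $p=o(\log n/n)$ the weakest player in the Condorcet random model is unlikely to beat $\log n$ others \citep{KimSuVa17}.
The bound in case (b) is tight as well.
The obstruction is a missing path of length two, as in the threshold of \citet{SaileSu20} for all players to be kings.

\begin{proposition}
\label{prop:snooker}
Consider a rigid rule that places the seeds $1,\dots,n/2$ in distinct first-round matches.
\begin{enumerate}[(a)]
\item If $p\le\sqrt{\ln n/n}$, then there are probabilities $p_{ij}\in[p,1-p]$ for which, with high probability, some player is not a knockout winner.
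\item In the Condorcet random model with $p\le n^{-1/2-\varepsilon}$ for a fixed $\varepsilon>0$, with high probability player $n$ is not a knockout winner.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) In each section of height $2$, call the two seeds $x$ and $y$, and set $p_{xy}=p_{xz}=p_{zy}=p$ for all unseeded $z$.
The seed $x$ can survive the second round only if $x\succ y$ or $x\succ z\succ y$ for some unseeded $z$.
The probability that neither happens is $(1-p)(1-p^2)^{n/2}\ge(1-o(1))n^{-1/2}$.
These events are independent over the $n/4$ sections, so with high probability one of them occurs.

(b) We may assume that $\varepsilon\le1/4$.
Fix an integer $k>1/(2\varepsilon)$, and suppose that player $n$ wins from a given position.
For $j=1,\dots,k$, it beats the winner of a specified section of height $j$.
That opponent is either a seed of the section or an unseeded player who beats a seed of the section.
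All these outcomes are upsets, and they concern distinct pairs.
A union bound over the position and the players involved gives a probability of at most $n\prod_{j=1}^k2^j(p+np^2)=O(n^{1-2\varepsilon k})=o(1)$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have shown that the protection offered by seeds in a random knockout tournament depends on where they are placed.
For upset probability $n^{-\alpha}$ with $1/2<\alpha<1$, a rule with $n/4$ evenly spread seeds lets the organizer pick any winner, while a rule with $O(n^{0.695})$ unevenly spread seeds leaves no choice at all.
The Fibonacci recurrence and its higher-order analogues give the optimal order of the number of seeds for every fixed $\alpha\in(0,1)$ that is not the reciprocal of an integer.

Several questions remain.
We have not determined the exponent of $\sigma(n,p)$ at the transition points, for instance when $np^2$ is a constant.
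Our lower bound concerns rules that leave the unseeded players free, and it would be interesting to know what can be achieved by mild constraints on all players, measured by the fraction of brackets that remain valid.
Lastly, the protective rules eliminate many strong players early, which is what conventional seeding is meant to avoid.
Theorem~\ref{thm:conventional} shows that some early meetings between seeds must be allowed, and one could ask for the best trade-off between the number of such meetings and the number of possible winners.

\end{document}
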